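# Lower bounds for multitiered experiments with a chain of composed randomizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the randomization-based model for a multitiered experiment gives the true precision of treatment estimates, assuming that effects are additive and the phases are randomized independently. It does so if the later designs are structure balanced on the strata that carry treatment information. Otherwise, for almost all values of the variance parameters, every estimator has a worst-case standardized risk greater than the model asserts. A stagewise estimator has an exact variance without any balance, and is minimax under an explicit condition. For two equally replicated treatments, completely randomized and then measured in laboratory blocks of size $k$ with nonnegative block component, the model understates the minimax variance by an asymptotic factor of at most $k/(k-1)$, and this is sharp. We also bound the laboratory replication needed for an unbiased analysis of variance.

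## 1. Introduction

Grundy and Healy [10] and Bailey [1] obtain the variance matrix for an experiment from the group of permutations used to randomize it. Bailey and Brien [2] carry this idea over to a chain of randomizations, such as a field phase followed by a laboratory phase. Their variance matrix has one term for each set of units, like the one assumed by Wood, Williams and Speed [18]. Under structure balance they derive estimators, standard errors and expected mean squares. In their Sections 10 and 11 they drop structure balance, keep the model, and propose generalized least squares (GLS).

That last step needs care. Brien and Bailey [5, 6] distinguish *composed* randomizations, which are done independently, from *randomized-inclusive* ones, in which a later design uses the outcome of an earlier randomization. Section 3.4 of [2] associates the second kind with a source that carries treatment information and has to be split to obtain structure balance. No theorem is given about what happens if such an experiment is run with composed randomizations and analysed under the model.

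There are related results for a single randomization. Cox [8] and Freedman [9] discuss the biases that arise on adjusting for covariates. Wu [19], Li [15], Hooper [12] and Kallus [13] prove minimax properties of randomized designs, and Sudijono, Dobriban and Tchetgen Tchetgen [17] optimize the design and the estimator together. We borrow from [12, 15, 19] the device of averaging an unknown variance matrix over a group. We know of no corresponding lower bounds for a chain.

We show that the situation singled out in [2] is exactly where the model fails for composed randomizations. The failure cannot be repaired by changing the estimator, even to a biased or nonlinear one that knows the variance parameters. This holds for any number of phases, any transitive stratifiable groups, and almost all values of the parameters.

Section 2 describes the experiment and the balance condition. Section 3 gives an estimator whose variance is exact without balance. The main lower bounds are in Section 4. For two-phase experiments with laboratory blocks, Section 5 finds the size of the discrepancy and Section 6 treats the analysis of variance (anova). Section 7 contains examples, two of which establish sharpness.

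## 2. Composed randomizations

### 2.1. The experiment

As in Section 10 of [2], there are sets of units $\Omega_1,\dots,\Omega_p$, with $p\ge2$. Responses are observed on $\Omega_1$, and a set $\Omega_{p+1}$ of $t\ge2$ treatments is applied to $\Omega_p$. Let $X_i$ be the $\Omega_i\times\Omega_{i+1}$ design matrix of the systematic design that allocates $\Omega_{i+1}$ to $\Omega_i$. Every treatment is used. For $i<p$ the design is equireplicate, with replication $r_i$.

Each $\Omega_i$, for $i\le p$, has a transitive permutation group $G_i$, whose elements we identify with their matrices. This group is *stratifiable*: the symmetric matrices that commute with it are the linear combinations of a set $\mathcal P_i$ of mutually orthogonal symmetric idempotents with sum $I$. Their images are the *strata*, one of which is spanned by the all-one vector $\mathbf 1$. Every $G_i$-invariant subspace is a sum of strata, because its projector commutes with $G_i$. The average of a symmetric matrix $A$ over $G_i$ is
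$$
\bar A=\frac1{|G_i|}\sum_{g\in G_i}g'Ag=\sum_{P\in\mathcal P_i}\frac{\operatorname{tr}(PA)}{\operatorname{tr}P}\,P .
$$

In composed randomization, $g_1,\dots,g_p$ are chosen independently and uniformly from $G_1,\dots,G_p$, and the designs actually used are $T_i=g_iX_i$. We call $g=(g_1,\dots,g_p)$ the *outcome*. Put $D_1=I$, $D_{i+1}=D_iT_i$ and $X=D_{p+1}$. Under additivity the response is
$$
Y=\sum_{i=1}^pD_iz_i+X\tau , \tag{1}
$$
where $z_i$ is the vector of effects of the units in $\Omega_i$.

As in [2], unit effects may be random and have no prescribed distribution. Fix positive *spectral components* $\xi_P$, and put $C_i=\sum_{P\in\mathcal P_i}\xi_PP$. Call the unit effects *admissible* if $z_1,\dots,z_p,g$ are independent and
$$
\mathrm E(\mathbf 1'z_i)=0,\qquad \overline{\mathrm E(z_iz_i')}=C_i\qquad(i=1,\dots,p).
$$
This says that $g_i'z_i$ has mean zero and variance matrix $C_i$, which is how spectral components are defined in [2].

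### 2.2. The randomization-based model

The model of [2] gives $Y$ the expectation $X\tau$ and the variance matrix
$$
V=\sum_{i=1}^pD_iC_iD_i' .
$$
The parameter of interest is $\theta=B\tau$, where the $d=t-1$ rows of $B$ are orthonormal contrasts. Its GLS estimator is $L_gY$, and the variance matrix that the model asserts for it is $\Lambda_g$, where
$$
L_g=B(X'V^{-1}X)^{-1}X'V^{-1},\qquad \Lambda_g=B(X'V^{-1}X)^{-1}B' .
$$
We use two standard facts, valid for any positive definite $V$ (see Kruskal [14]). If $LX=B$ then
$$
LVL'=\Lambda_g+(L-L_g)V(L-L_g)', \tag{2}
$$
and $L=L_g$ if and only if the columns of $VL'$ lie in $\operatorname{Im}X$.

The model is not automatically correct for (1). Relabelling $\Omega_i$ by $g_i$ makes its effects exchangeable, but it also moves the design $X_{i-1}$. The relabelled effects and the layout therefore depend on the same permutation.

### 2.3. Balance on the active strata

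Call $Q$ in $\mathcal P_p$ *active* if $Q\mathbf 1=0$ and $QX_p\ne0$. For $i<p$, call $P$ in $\mathcal P_i$ active if $PX_iQ\neq0$ for some active $Q$ in $\mathcal P_{i+1}$. Thus the active strata are those that treatment contrasts can reach.

Put $\lambda_{PQ}=\operatorname{tr}(X_i'PX_iQ)/(r_i\operatorname{tr}Q)$. We say that the chain is *actively balanced* if
$$
X_i'PX_iQ=r_i\lambda_{PQ}Q \tag{3}
$$
for all $i<p$, all $P$ in $\mathcal P_i$ and all active $Q$ in $\mathcal P_{i+1}$.

Structure balance of $X_i$ without pseudosources is equation (3) for *all* $Q$. Active balance puts no condition on the other strata, and requires no balance of the treatment design $X_p$. For instance, the cotton experiment in Example 2 of [2] is actively balanced, because the source that is split there carries no treatment information.

## 3. Estimation one phase at a time

### 3.1. The stagewise estimator

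Start with $N_1=0$, and for $i=1,\dots,p$ define
$$
S_i=C_i+\bar N_i,\qquad N_{i+1}=(X_i'S_i^{-1}X_i)^{-1},\qquad H_i=N_{i+1}T_i'S_i^{-1}. \tag{4}
$$
The matrices $S_i$ and $N_i$ do not depend on the outcome. Since $S_i$ commutes with $G_i$, we have $H_iT_i=I$. Write $H_{<i}=H_{i-1}\cdots H_1$, with $H_{<1}=I$, so that $H_{<i}D_i=I$. Put
$$
\tilde L_g=BH_p\cdots H_1,\qquad \tilde\Lambda=BN_{p+1}B' .
$$
We call $\tilde L_gY$ the *stagewise estimator*. Analysis in stages is familiar from series of variety trials [16]. The particular feature of (4) is that the error matrix $N_i$ is averaged over $G_i$ before it is passed on.

To find the variance, put $u_1=z_1$ and $u_{i+1}=z_{i+1}+H_iu_i$ for $i<p$. Then $\tilde L_gY-\theta=BH_pu_p$. Suppose that $\mathrm E(\mathbf 1'u_i)=0$ and $\overline{\mathrm E(u_iu_i')}=S_i$, as is true for $i=1$. Since $u_i$ is independent of $g_i$, the vector $g_i'u_i$ has mean zero and variance $S_i$. Hence
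$$
H_iu_i=N_{i+1}X_i'S_i^{-1}g_i'u_i
$$
has mean zero and variance $N_{i+1}$. If $i<p$ it is independent of $z_{i+1}$, so the supposition holds for $i+1$.

This proves (S.a) below. For (S.b), take $z_i\sim N(0,C_i)$ and apply (2).

**(S.a)** For all admissible effects, $\tilde L_gY$ is unbiased for $\theta$ and has variance matrix $\tilde\Lambda$.

**(S.b)** The matrix $\tilde\Lambda-\mathrm E\Lambda_g$ is positive semidefinite (p.s.d.). It is zero if and only if $\tilde L_g=L_g$ for every outcome.

### 3.2. A variance matrix for which the stagewise estimator is GLS

Put $\Delta_i=N_i-\bar N_i$, so that $\bar\Delta_i=0$ and $\Delta_1=0$. Define
$$
\tilde V=V-\sum_{i=2}^pD_i\Delta_iD_i'=\sum_{i=1}^pD_i(S_i-N_i)D_i' . \tag{5}
$$
The individual matrices $S_i-N_i$ need not be p.s.d. Nevertheless, the following holds.

**(S.c)** For every outcome, $\tilde V$ is positive definite, $(X'\tilde V^{-1}X)^{-1}=N_{p+1}$, and $\tilde V\tilde L_g'=XN_{p+1}B'$.

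To prove this, let $V_i$ be the sum of the first $i$ terms on the right of (5). We show by induction that $V_i$ is positive definite and that $V_iH_{<i}'=D_iS_i$. Both are clear for $i=1$. Given the identity for $i$, we obtain
$$
V_iH_{<i+1}'=D_iS_iH_i'=D_{i+1}N_{i+1}. \tag{6}
$$
If $i<p$, adding the next term gives $V_{i+1}H_{<i+1}'=D_{i+1}S_{i+1}$. Any nonzero vector $y$ can be written as $H_{<i+1}'a+b$, where $a=D_{i+1}'y$ and $D_{i+1}'b=0$. Then
$$
y'V_{i+1}y=a'S_{i+1}a+b'V_ib>0 .
$$
This completes the induction. Equation (6) with $i=p$, together with $H_{<p+1}X=I$, gives (S.c).

## 4. Lower bounds for all estimators

### 4.1. The main results

An *estimator* is now any function $\hat\theta$ of $Y$ and $g$. It may use the spectral components. Define
$$
v_{\min}=\inf_{\hat\theta}\,\sup\,\mathrm E\|\hat\theta-\theta\|^2,\qquad
\rho=\inf_{\hat\theta}\,\sup\,\frac1d\,\mathrm E\{(\hat\theta-\theta)'\Lambda_g^{-1}(\hat\theta-\theta)\},
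$$
where the suprema are over $\tau$ and all admissible effects. The second loss measures the error against the variance asserted for the layout actually used.

According to the model, GLS achieves $v_{\rm mod}=\mathrm E\operatorname{tr}\Lambda_g$ for the first risk and $1$ for the second. Put
$$
\tilde v=\operatorname{tr}\tilde\Lambda,\qquad \kappa=d^{-1}\,\mathrm E\operatorname{tr}(\Lambda_g^{-1}\tilde\Lambda).
$$
Let $s$ be the largest number in $[0,1]$ for which every $C_i-s\Delta_i$ is p.s.d. Then $s>0$, because every $C_i$ is positive definite.

**(L.a)** We have $\tilde v\geq v_{\rm mod}$ and
$$
v_{\rm mod}+s(\tilde v-v_{\rm mod})\le v_{\min}\le\tilde v .
$$
In particular, if every $C_i-\Delta_i$ is p.s.d. then the stagewise estimator is exactly minimax for squared error.

**(L.b)** We have $\kappa\ge1$ and $\rho\ge1+s(\kappa-1)$.

**(L.c)** If the chain is actively balanced then $L_g=\tilde L_g$ and $\Lambda_g=\tilde\Lambda$ for every outcome. The model then gives the exact variance of GLS for all admissible effects, and $\rho=1$.

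**(L.d)** If the chain is not actively balanced then $\kappa>1$, and hence $\rho>1$, for all spectral components outside a set of Lebesgue measure zero.

**(L.e)** Suppose that $LX=B$, where $L$ may depend on the outcome, and that the mean squared error matrix of $LY$ is the same for all admissible effects. Then that matrix minus $\tilde\Lambda$ is p.s.d.

Results (L.c) and (L.d) form the dichotomy described in Section 1. Result (L.e) says that, whatever the value of $s$, the stagewise estimator is the best linear one whose precision is determined by the spectral components. For $p=2$, the condition in (L.a) holds whenever the first-phase components are large enough, since $\Delta_2$ does not involve them.

### 4.2. Derivation of the bounds

For $0\le a\le s$, take independent effects $z_i\sim N(0,C_i-a\Delta_i)$. They are admissible because $\bar\Delta_i=0$. Given $g$, the response is normal with mean $X\tau$ and positive definite variance matrix
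$$
V(a)=(1-a)V+a\tilde V .
$$
Let $\Lambda_g(a)=B\{X'V(a)^{-1}X\}^{-1}B'$. This equals $LV(a)L'$ for some $L$ with $LX=B$. Applying (2) to $V$ and to $\tilde V$, and using (S.c), gives
$$
\Lambda_g(a)\succeq(1-a)\Lambda_g+a\tilde\Lambda , \tag{7}
$$
where $\succeq$ means that the difference is p.s.d.

Now give $\tau$ the prior distribution $N(0,\sigma^2I)$. The posterior variance of $\theta$ is $B\{X'V(a)^{-1}X+\sigma^{-2}I\}^{-1}B'$. A worst-case risk is at least the Bayes risk. Letting $\sigma\to\infty$ shows that, for any estimator and any positive definite matrices $A_g$,
$$
\sup\mathrm E\{(\hat\theta-\theta)'A_g(\hat\theta-\theta)\}\ge\mathrm E\operatorname{tr}\{A_g\Lambda_g(a)\}. \tag{8}
$$
Take $a=s$, with $A_g=I$ or $A_g=\Lambda_g^{-1}$. Then (7) and (8) give the lower bounds on $v_{\min}$ and $\rho$. The rest of (L.a) follows from (S.a) and (S.b).

Applying $x+x^{-1}\ge2$ to the eigenvalues of $\Lambda_g^{-1}\tilde\Lambda$, and then using (S.b), gives
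$$
d\kappa\ge2d-\mathrm E\operatorname{tr}(\tilde\Lambda^{-1}\Lambda_g)\ge d. \tag{9}
$$
This completes (L.b).

In (L.e), the matrix $\mathrm E\{LV(a)L'\}$ is an affine function of $a$ that is constant on $[0,s]$. It therefore equals its value at $a=1$. By (2) and (S.c), that value is at least $\tilde\Lambda$.

### 4.3. The case of equality

We first remove the grand mean. Equireplication implies that $\mathbf 1$ is an eigenvector of $N_i$ and $S_i$ for $i\le p$, and so of $V$ and $\tilde V$. Put $c=X'\mathbf 1$. If $A$ is $V$ or $\tilde V$, then $X'A^{-1}X\mathbf 1$ is a positive multiple of $c$. Therefore
$$
c'(X'A^{-1}X)^{-1}B'=0. \tag{10}
$$
The rows of $B$, together with $c'$, span $\mathbb R^t$. Also, $c$ is a multiple of $X_p'\mathbf 1$, so (10) and (S.c) give
$$
\operatorname{Im}(X_pN_{p+1}B')=\operatorname{Im}X_p\cap\mathbf 1^\perp. \tag{11}
$$

Put $F_{p+1}=B'$ and, for $i\le p$,
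$$
F_i=D_i'\tilde L_g'=g_iS_i^{-1}X_iN_{i+1}F_{i+1}.
$$
This matrix depends only on $g_i,\dots,g_p$. We show that the following are equivalent.

1. $\kappa=1$.
2. $\sum_{i=2}^pD_i\Delta_iF_i=0$ for every outcome.
3. $\Delta_iF_i=0$ for every outcome and all $i\le p$.
4. $\Delta_iQ=0$ for all $i\le p$ and every active $Q$ in $\mathcal P_i$.

*Equivalence of 1 and 2.* By (5), statement 2 says that $(V-\tilde V)\tilde L_g'=0$. If $\kappa=1$, equality in (9) forces $\Lambda_g=\tilde\Lambda$ for all $g$. Then (S.b) gives $L_g=\tilde L_g$, and (10) gives $(X'V^{-1}X)^{-1}B'=N_{p+1}B'$. Hence
$$
V\tilde L_g'=XN_{p+1}B'=\tilde V\tilde L_g'.
$$
Conversely, statement 2 and (S.c) give $V\tilde L_g'=XN_{p+1}B'$. Thus $\tilde L_g=L_g$ and $\Lambda_g=\tilde L_gV\tilde L_g'=\tilde\Lambda$, so $\kappa=1$.

*Equivalence of 2 and 3.* Only one direction needs proof. Assume statement 2, and suppose that the terms before the $i$th are known to vanish. What remains has the form $D_i(\Delta_iF_i+g_iX_iA)$, where $A$ depends only on $g_{i+1},\dots,g_p$, and $A=0$ if $i=p$. Cancel $D_i$, which has full column rank, and multiply by $g_i'$:
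$$
(g_i'\Delta_ig_i)S_i^{-1}X_iN_{i+1}F_{i+1}+X_iA=0 .
$$
Averaging over $g_i$ removes the first term, because $\bar\Delta_i=0$. Thus $X_iA=0$, and so $\Delta_iF_i=0$. Induction gives statement 3.

*Equivalence of 3 and 4.* Let $\mathcal U_i$ be the span of the columns of $F_i$ over all outcomes. For $i\le p$ it is the smallest $G_i$-invariant subspace containing $S_i^{-1}X_iN_{i+1}\mathcal U_{i+1}$. It is therefore the sum of those strata for which $PX_iN_{i+1}\mathcal U_{i+1}\ne0$.

By (11), $\mathcal U_p$ is the sum of the active strata. Suppose that $\mathcal U_{i+1}$ is the sum of the active strata and that $\Delta_{i+1}$ vanishes on it. Then $N_{i+1}\mathcal U_{i+1}=\bar N_{i+1}\mathcal U_{i+1}=\mathcal U_{i+1}$, so $\mathcal U_i$ is also the sum of the active strata. Under either of statements 3 and 4, downward induction identifies every $\mathcal U_i$ in this way, and the other statement follows.

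*Completion of the proof.* Write $S_i=\sum_{P\in\mathcal P_i}\sigma_PP$. For $Q$ in $\mathcal P_{i+1}$, we have $\Delta_{i+1}Q=0$ if and only if $N_{i+1}^{-1}Q$ is a multiple of $Q$. By (4), this means that
$$
\sum_{P\in\mathcal P_i}\sigma_P^{-1}\,(X_i'PX_iQ-r_i\lambda_{PQ}Q)=0. \tag{12}
$$
Active balance implies (12) for all active $Q$. Hence statement 2 holds, and (L.c) follows from the first equivalence, (S.a) and (L.b).

Suppose instead that (3) fails for some $P$ and some active $Q$. Varying $\xi_P$ alone changes $\sigma_P$ by the same amount and changes nothing else in (12). So, when the other components are fixed, at most one value of $\xi_P$ gives $\kappa=1$. This proves (L.d).

## 5. The size of the discrepancy in a two-phase experiment

### 5.1. Laboratory blocks

Take $p=2$, with $n$ first-phase units. Each unit is measured $r$ times, in laboratory blocks of size $k\ge2$, and no unit occurs twice in a block. There are at least two blocks. The group $G_1$ permutes blocks and positions within blocks, with spectral components $\xi_{\rm B}$ between blocks and $\xi_{\rm W}$ within blocks.

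Let $M=X_1'P_{\rm W}X_1$ be the within-blocks information matrix. Write its eigenvalues on $\mathbf 1^\perp$ as $re_1,\dots,re_{n-1}$, and let "ave" denote an average over these $n-1$ indices. The efficiency factors $e_j$ lie in $[0,1]$, and $\operatorname{ave}e_j\ge1-1/k$ because $\operatorname{tr}M=nr(1-1/k)$. The matrix $N=N_2$ has the same eigenvectors, with eigenvalues $\nu_j$ given by
$$
\nu_j^{-1}=r\{e_j/\xi_{\rm W}+(1-e_j)/\xi_{\rm B}\}. \tag{13}
$$

In this section, two treatments are completely randomized to $n/2$ units each, and $\eta$ is the first-phase spectral component on $\mathbf 1^\perp$. Define $\ell$ by
$$
\operatorname{ave}(\ell-\nu_j)_+=\eta .
$$
This is the water-filling rule of information theory [7]. Let $v_{\rm GLS}$ be the worst-case mean squared error of GLS.

Fix $r$, $k$, $\xi_{\rm B}$, $\xi_{\rm W}$ and $\eta$. The following hold as $n\to\infty$, uniformly over block designs.

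**(B.a)** The asserted and minimax variances satisfy
$$
\frac n2v_{\rm mod}=\frac1{\operatorname{ave}\{1/(\nu_j+\eta)\}}+O(n^{-1/2}),\qquad
\frac n2v_{\min}=\frac1{\operatorname{ave}\{1/\max(\nu_j,\ell)\}}+O(n^{-1/2}).
$$

**(B.b)** If $\xi_{\rm B}\ge\xi_{\rm W}$ then
$$
v_{\min}\le v_{\rm GLS}\le\Bigl\{\frac k{k-1}+O(n^{-1/2})\Bigr\}v_{\rm mod}.
$$
No smaller constant works for all such components, even for $v_{\min}$.

**(B.c)** If $\xi_{\rm B}\ne\xi_{\rm W}$, there is a $\delta>0$, depending only on the five fixed quantities, such that $v_{\min}\ge(1+\delta)v_{\rm mod}$ for every block design with $n$ sufficiently large.

Thus the discrepancy persists in large experiments, whatever block design is chosen.

### 5.2. Derivation

Let $\varepsilon$ be the vector of signs that indicates the treatments, and put $x=\varepsilon/\sqrt n$. A product of two distinct entries of $\varepsilon$ has mean $m_2=-1/(n-1)$. A product of four has mean $m_4=3/\{(n-1)(n-3)\}$.

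Let $A$ be symmetric with $A\mathbf 1=0$. Then $\mathrm E(x'Ax)=\operatorname{tr}A/(n-1)$. Expand the fourth moments of $\varepsilon$ in Kronecker deltas. Terms with a free index vanish when summed against $A$, leaving
$$
\mathrm E(\varepsilon'A\varepsilon)^2=(1-2m_2+m_4)\{(\operatorname{tr}A)^2+2\operatorname{tr}A^2\}-(2-8m_2+6m_4)\sum_aA_{aa}^2. \tag{14}
$$
The term subtracted is nonnegative.

Suppose that $W\mathbf 1=0$, and that $W$ has the eigenvectors of $N$, with eigenvalues $w_j$ in a fixed compact subinterval of $(0,\infty)$. Consider
$$
\hat\theta_W=\sqrt{2/n}\;\frac{x'WH_1Y}{x'Wx}.
$$
Put $K=\mathrm E(z_2z_2')$ and $A=W(N+K)W$. Then $(n/2)\mathrm E(\hat\theta_W-\theta)^2=\mathrm E\{x'Ax/(x'Wx)^2\}$.

The matrix $A$ is p.s.d. with trace $O(n)$. So (14) gives $\mathrm E(x'Ax)^2=O(1)$ and $\operatorname{Var}(x'Wx)=O(1/n)$. By the Cauchy–Schwarz inequality, replacing $x'Wx$ by its mean costs $O(n^{-1/2})$. Hence, for all admissible effects,
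$$
\frac n2\mathrm E(\hat\theta_W-\theta)^2\le\frac{\operatorname{ave}(w_j^2\nu_j)+\eta\max w_j^2}{(\operatorname{ave}w_j)^2}+O(n^{-1/2}). \tag{15}
$$

For any p.s.d. matrix $K$,
$$
(C_1+T_1KT_1')H_1'=T_1(N+K). \tag{16}
$$
Suppose that $\mathbf 1$ is an eigenvector of $K$. Then (16) shows that GLS for the variance matrix $C_1+T_1KT_1'$ is $\hat\theta_W$, where $W$ is the inverse of $N+K$ on $\mathbf 1^\perp$. Its variance under that matrix is $2/(nx'Wx)$. Taking $K=C_2$ gives the first formula in (B.a).

For the second formula, let $K$ have eigenvalues $(\ell-\nu_j)_+$ on $\mathbf 1^\perp$ and agree with $C_2$ on $\mathbf 1$. Then $\bar K=C_2$ and $w_j=1/\max(\nu_j,\ell)$. The Bayes argument for (8), followed by Jensen's inequality, gives
$$
(n/2)v_{\min}\ge\mathrm E(1/x'Wx)\ge1/\operatorname{ave}w_j.
$$
For the same weights, $\eta\max w_j^2=\eta/\ell^2=\operatorname{ave}\{(\ell-\nu_j)_+w_j^2\}$. So the numerator in (15) is $\operatorname{ave}w_j$, which gives the matching upper bound.

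For (B.b), use (15) with $w_j=1/(\nu_j+\eta)$. Put
$$
\nu_0=\frac{\xi_{\rm W}}r,\qquad \gamma=\frac\eta{\nu_0+\eta},\qquad y_j=\frac{\nu_0+\eta}{\nu_j+\eta}.
$$
Both $\gamma$ and $y_j$ lie in $(0,1]$. Since $w_j^2\nu_j=w_j-\eta w_j^2$, we find that
$$
\frac{v_{\rm GLS}}{v_{\rm mod}}\le1+\frac{\gamma(1-\operatorname{ave}y_j^2)}{\operatorname{ave}y_j}+O(n^{-1/2}). \tag{17}
$$
Neither $1$ nor $\gamma(1+y_j)$ exceeds $1/(1-\gamma y_j)$. Therefore
$$
(k-1)\gamma(1-y_j^2)+1-y_j\le k\,\frac{1-y_j}{1-\gamma y_j}=k\Bigl(1-\frac{\nu_0}{\nu_j}\Bigr)\le k(1-e_j).
$$
The average of the right-hand side is at most $1$. So the fraction on the right of (17) is at most $1/(k-1)$. Sharpness is shown in Example 1.

For (B.c), consider the concurrence matrix $k(rI-M)$. Its diagonal entries are $r$. Its other entries are nonnegative integers that sum to $r(k-1)$ in each row. Its square therefore has trace at least $n\{r^2+r(k-1)\}$, so the variance of the $e_j$ is at least $(k-1)/(rk^2)-O(1/n)$.

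By (13), the numbers $\nu_j+\eta$ lie in a fixed positive interval and have variance bounded away from zero. Their arithmetic mean, which is $n\tilde v/2$, thus exceeds their harmonic mean by an amount bounded away from zero. Finally, $s\ge\min(1,\eta/\max\nu_j)$. Results (L.a) and (B.a) now give (B.c).

## 6. Analysis of variance

### 6.1. When the anova is unbiased

Keep the laboratory design of Section 5.1, and assume that it is connected. Allow any first-phase design with $2\le t<n$. Let $G_2$ be any group with only two strata, such as a doubly transitive group.

Within laboratory blocks, the source for first-phase units splits into Treatments, with $d$ degrees of freedom, and a Residual, with $n-t$. Call this anova *unbiased* if the two mean squares have equal expectations whenever $z_1$ and $z_2$ are fixed vectors and there are no treatment differences. This is the classical criterion of Fisher and Yates, discussed in [3]. It needs no knowledge of the spectral components.

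Let $R_g$ be the projector onto $\operatorname{Im}T_2\cap\mathbf 1^\perp$.

**(A.a)** The anova is unbiased if and only if $M$ commutes with every $R_g$. When $\xi_{\rm B}\ne\xi_{\rm W}$, this is also equivalent to $v_{\min}=v_{\rm mod}$.

**(A.b)** Suppose that the first phase is completely randomized. If $n=4$ and there are two equally replicated treatments, the anova is always unbiased. In every other case it is unbiased if and only if all pairs of units concur equally often in laboratory blocks. This requires $r\ge(n-1)/(k-1)$.

**(A.c)** If $t=2$ and the anova is unbiased for some $G_2$ with two strata, then $n$ divides $(rk)!$. In particular, $r>k^{-1}\log_2n$ when $n$ is a power of $2$.

Example 3 shows that the logarithmic order in (A.c) is attained.

### 6.2. Derivation

Work on $\mathbf 1^\perp$, where $M$ is invertible. Write $R_g=UU'$, with $U'U=I_d$. Since $G_2$ has two strata, $\mathrm ER_g=dI/(n-1)$.

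The map $P_{\rm W}T_1M^{-1/2}$ is an isometry onto the source for first-phase units. In these coordinates, the Treatments projector is
$$
\Pi_g=M^{1/2}U(U'MU)^{-1}U'M^{1/2}.
$$
With no treatment differences, the data are $M^{1/2}z_2$ plus an error. That error is independent of $g_2$, with mean zero and variance $\xi_{\rm W}I$. So the anova is unbiased if and only if $\mathrm E\Pi_g=dI/(n-1)$. This holds if $M$ commutes with each $R_g$, for then $\Pi_g=R_g$.

Conversely,
$$
\operatorname{tr}(M^{-1}R_g)-\operatorname{tr}(M^{-1}\Pi_g)=\operatorname{tr}\{U'M^{-1/2}(I-\Pi_g)M^{-1/2}U\}\ge0 .
$$
If the anova is unbiased then the left-hand side has mean zero, so it vanishes for every outcome. Then $\operatorname{Im}(M^{-1/2}U)=\operatorname{Im}(M^{1/2}U)$, and $M$ commutes with $R_g$.

By (L.a) and (S.b), $v_{\min}=v_{\rm mod}$ if and only if $\tilde L_g=L_g$ for all $g$. By (11), $\operatorname{Im}(H_2'B')=\operatorname{Im}R_g$. So (16), with $K=C_2$, shows that the columns of $V\tilde L_g'$ lie in $\operatorname{Im}X$ exactly when $N$ preserves $\operatorname{Im}R_g$. When $\xi_{\rm B}\ne\xi_{\rm W}$, equation (13) shows that $N$ and $M$ have the same invariant subspaces in $\mathbf 1^\perp$. This proves (A.a).

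For (A.b), suppose that units $\alpha$ and $\beta$ receive one treatment, and let $\Sigma$ be the set of units receiving another. If $M$ commutes with $R_g$ then
$$
\sum_{\omega\in\Sigma}(M_{\alpha\omega}-M_{\beta\omega})=0 .
$$
Outside the exceptional case, the two treatments can be chosen so that $|\Sigma|=1$ or $|\Sigma|<n-2$. Under complete randomization, $\Sigma$ can be any set of that size avoiding $\alpha$ and $\beta$. Every summand is then zero. Since $M$ is symmetric, all its off-diagonal entries are equal. The converse is immediate, and connectedness gives $r(k-1)\ge n-1$.

In the exceptional case, the constant diagonal and zero row sums give $M_{12}=M_{34}$, $M_{13}=M_{24}$ and $M_{14}=M_{23}$. All three possible treatment contrasts are then eigenvectors of $M$.

For (A.c), each $\operatorname{Im}R_g$ is spanned by a rational vector, which must be an eigenvector of the integer matrix $kM$. Its eigenvalue is rational, and hence is an integer between $1$ and $rk$. These vectors span $\mathbf 1^\perp$, so
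$$
\prod_{j=1}^{rk}(jI-kM)=\frac{(rk)!}{n}\,\mathbf 1\mathbf 1' .
$$
The left-hand side has integer entries, so $n$ divides $(rk)!$. The exponent of $2$ in $(rk)!$ is less than $rk$, which gives the last assertion. The polynomial argument is Hoffman's [11]. For graphs with a Hadamard matrix of eigenvectors, integrality of the eigenvalues appears in [4].

## 7. Examples

**Example 1 (Batches).** Let $2k$ divide $n$. Divide the units into $n/k$ batches of size $k$, and let each batch form $r$ laboratory blocks. Put $q=1-1/k$. As $n\to\infty$, a proportion $q$ of the $e_j$ equal $1$ and the rest equal $0$.

After this limit, let $\xi_{\rm W}\to0$ and $\xi_{\rm B}\to\infty$. Then $\ell\to\eta/q$, and (B.a) gives
$$
\frac n2v_{\rm mod}\to\frac\eta q,\qquad\frac n2v_{\min}\to\frac\eta{q^2}.
$$
The ratio tends to $k/(k-1)$, so (B.b) is sharp for every $r$ and $k$. When units are measured in pairs, the minimax variance can approach twice the asserted value.

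The model of [2] also permits $\xi_{\rm B}<\xi_{\rm W}$. Reversing the limits of these two components replaces $q$ by $1/k$, and the ratio tends to $k$. Hence no absolute constant bounds $v_{\min}/v_{\rm mod}$.

**Example 2 (A loop).** Two treatments are completely randomized to six units, three each. The units are labelled modulo $6$, and the laboratory blocks are the pairs $\{j,j+1\}$. Table 1 gives the expected mean squares (E.M.S.), with no treatment differences, for two vectors of first-phase effects. The Treatments entries come from averaging $(\varepsilon'Mz_2)^2/\varepsilon'M\varepsilon$ over the ten divisions of the units.

*Table 1. Skeleton anova within laboratory blocks for Example 2*

| units tier | d.f. | treatments tier | d.f. | E.M.S. for $z_{2j}=(-1)^j$ | E.M.S. for $z_{2j}=\sqrt2\cos(\pi j/3)$ |
|---|---|---|---|---|---|
| Units | 5 | Treatments | 1 | $\xi_{\rm W}+18/5$ | $\xi_{\rm W}+3/8$ |
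| | | Residual | 4 | $\xi_{\rm W}+21/10$ | $\xi_{\rm W}+21/32$ |
| Residual | 1 | | | $\xi_{\rm W}$ | $\xi_{\rm W}$ |

Both vectors have $\eta=6/5$, so no formula in the spectral components can give these expectations. The ratio of the first-phase contributions to Treatments and Residual is $12/7$ for one vector and $4/7$ for the other.

**Example 3 (A lattice with restricted randomization).** Let $k=2^c$ and $n=k^r$, with $r\ge2$. Label the units by $r$-tuples of vectors in $\mathrm{GF}(2)^c$. Form a laboratory block by letting one of the $r$ coordinates vary while the others are fixed. This design is connected, with replication $r=\log_kn$, and is not balanced.

Assign two treatments by a nonzero linear functional, and take $G_2$ to be the affine group of $\mathrm{GF}(2)^{cr}$. This group is doubly transitive; the use of such groups for restricted randomization goes back to [10].

Every possible treatment contrast is, up to sign, a character of the additive group. Since $M$ commutes with translations, every character is an eigenvector of $M$. By (A.a), the anova is unbiased.

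Thus, for fixed $k=2^c$ and $n$ a power of $k$, the least replication that permits an unbiased anova for two treatments has order $\log n$. With $n=64$ and $k=4$, three measurements per unit suffice, whereas complete randomization needs at least 21.

In this example $v_{\min}=v_{\rm mod}$, so the asserted variance is right on average over layouts. However, (12) fails whenever $\xi_{\rm B}\ne\xi_{\rm W}$, and then $\rho>1$. This is why the dichotomy in Section 4 is stated for the standardized risk.

## 8. Discussion

For composed randomizations, the GLS variance formula of [2] extends to all actively balanced chains. Apart from exceptional values of the spectral components, it cannot be extended further in the sense of (L.d). Outside that class, the stagewise estimator provides an exact replacement.

The lower bounds cover estimators based on estimated components, including REML followed by GLS. They concern the variance that the model asserts at the true components. They do not settle whether *estimated* standard errors are well calibrated, since the estimated components may absorb part of the discrepancy. The exact finite-sample value of $v_{\min}$ when $s<1$ also remains open in general.

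At the design stage there is a simple remedy. For $i<p$, use $T_i=g_iX_ih_{i+1}'$, where $h_{i+1}$ is a further independent uniform element of $G_{i+1}$. Put $h_1=g_1$. Conditionally on the relative permutations $h_i'g_i$, the $h_i$ remain independent and uniform. The vectors $h_i'z_i$ are then independent, with mean zero and variance $C_i$, so the model holds for the relabelled data whatever the designs.

The same is true if $h_i=g_i$ for every $i$, which is a randomized-inclusive procedure. When active balance fails, either form of relabelling restores the model. Without one, (L.d) shows that no choice of estimator achieves the precision that the model asserts.
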